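# Posterior sampling on arbitrary graphs up to the information-percolation threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study posterior sampling for independent labels observed through noisy local channels on an arbitrary hypergraph. The label alphabets, arities, likelihood ratios, and total signal at each vertex are bounded. The degrees are unrestricted. Open each observation independently with probability equal to its contraction coefficient for mutual information. We prove that, if the open cluster sizes have uniformly exponential tails, then single-site Glauber dynamics samples the posterior in polynomial time when the observations are inserted one at a time. The error is measured in total variation and averaged over data drawn from the model. The hypothesis holds whenever the branching number of the percolation is at most a constant less than one. This threshold is optimal if learning parity with noise is hard: sampling is intractable in the worst case at every fixed branching number above one, already for pairwise observations and four labels. The same algorithm also succeeds at any bounded signal strength when the priors are sufficiently concentrated. The proof compares the dynamics with a cavity dynamics, at the cost of a constant slowdown for each vertex explored by the percolation.

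**Contents**

1. Introduction
2. Entropy and channel estimates
3. Comparison with the cavity dynamics
4. Relaxation in two regimes
5. The sampler and its applications
6. Hardness above the threshold

A. Finite-precision implementation

## 1 Introduction

The posterior of the sparse two-community stochastic block model can be sampled in polynomial time once its signal-to-noise ratio exceeds an absolute constant [PS26]. That proof uses the geometry of a random graph at almost every step. In many inference problems, however, the pattern of observations is fixed by a lattice, a similarity kernel, or an experimental design, and only the labels and the noise are random. We ask for a condition on signal strength that makes posterior sampling tractable for every such pattern.

There is a general condition of this kind for decay of posterior correlations. The information-percolation method [AB20, PW20] bounds the conditional information between two sets of labels by a connection probability in an independent percolation process. It gives no sampler, because the percolation is only a comparison device and the actual posterior does not split into small components. We show that the same condition is sufficient for efficient sampling.

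A *model* has independent labels $X_1,\dots,X_n$, where $X_i$ has a positive prior $p_i$ on a finite set $\Sigma_i$. It also has a set $E$ of $m$ observations. Observation $e$ has a scope $\partial e\subseteq[n]$ of size at least two and a channel $W_e$ with finitely many outputs. Given $X$, the variables $Y_e\sim W_e(\cdot\mid X_{\partial e})$ are independent. The posterior is

$$\mu_y(x)\propto\prod_{i}p_i(x_i)\prod_{e}W_e(y_e\mid x_{\partial e}). \tag{1.1}$$

Side information about single labels is absorbed into the priors.

The *contraction coefficient* $\eta_e$ is the least number such that $I(U;Z')\le\eta_e I(U;Z)$ for every Markov chain $U\to Z\to Z'$ whose second channel is $W_e$. We speak of a *$(q,w,\lambda,\Delta)$-model*, with $q,w\ge2$, if for all choices of the arguments

$$|\Sigma_i|\le q,\qquad |\partial e|\le w,\qquad W_e(y\mid\xi)\le\lambda W_e(y\mid\xi'),\qquad \sum_{e:\,i\in\partial e}\eta_e\le\Delta. \tag{1.2}$$

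A label may take part in arbitrarily many weak observations. In a block model, for example, every pair of vertices is an observation, whether or not it is an edge.

Declare each observation $e$ *open* independently with probability $\eta_e$. For $A\subseteq[n]$, let $\mathcal C(A)$ consist of $A$ and all vertices joined to it through scopes of open observations. Our subcriticality condition is that, for some $\theta>0$,

$$\mathbb E\,e^{\theta|\mathcal C(\{i\})|}\le2\qquad(i\in[n]). \tag{1.3}$$

The *branching number* of the model is

$$\rho=\max_i\sum_{e:\,i\in\partial e}(|\partial e|-1)\,\eta_e .$$

### 1.1 Main results

The algorithm is *incremental Glauber dynamics*. Order the observations arbitrarily and draw a configuration from the prior. For $k=1,\dots,m$, perform $nT$ random-scan heat-bath updates for the posterior given the first $k$ observations. Write $\widehat\mu^T_y$ for the output law on data $y$. In complexity statements, the priors and channels are given as rational tables.

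**Theorem 1.1.** *Fix $q,w,\lambda,\Delta$ and $\theta>0$. There are $C<\infty$ and $\gamma>0$, depending only on these parameters, such that every $(q,w,\lambda,\Delta)$-model satisfying (1.3) has*

$$\mathbb E_Y\,\mathrm{TV}(\widehat\mu^T_Y,\mu_Y)\le C\,m\,T^{-\gamma/2}\qquad(T=1,2,\dots).$$

*Consequently, the posterior can be sampled with expected total variation error at most $\varepsilon$, at a bit cost that is polynomial in the input length and $1/\varepsilon$ on every input. At polynomial cost one can also estimate the likelihood of the observed data within a factor $e^{\pm\varepsilon}$, with probability at least $1-\varepsilon$ over the data and the algorithm.*

In terms of the branching number, the threshold is sharp. The problem of *learning parity with noise* (LPN), with noise rate $\tau$ and $M$ samples, is to find a uniform $s\in\mathbb F_2^k$ from $(R,Rs+\xi)$. Here $R\in\mathbb F_2^{M\times k}$ is uniform and $\xi$ has independent Bernoulli($\tau$) entries. Its hardness for constant $\tau$ is a standard cryptographic assumption [BFKL93].

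**Theorem 1.2.**

*(i) Fix $q,w,\lambda$ and $\rho_0<1$. The conclusions of Theorem 1.1 hold for all models that satisfy the first three bounds in (1.2) and have $\rho\le\rho_0$.*

*(ii) Fix $\rho_1>1$. Suppose a polynomial-time algorithm samples the posterior with expected total variation error at most $1/2$ in every model with $q=4$, $w=2$, $\lambda=2$, and $\rho\le\rho_1$. Then, for every rational $\tau\in(0,1/2)$, LPN with noise rate $\tau$ and $O(k)$ samples can be solved in polynomial time with probability at least $1/2-o(1)$.*

The method also covers strong signals, provided that the labels are already known with small error probability.

**Theorem 1.3.** *There is $C_0=C_0(q,w,\lambda)$ with the following property. The conclusions of Theorem 1.1 hold with $\gamma=1/2$, and without (1.3), for every $(q,w,\lambda,\Delta)$-model in which each prior gives mass at least $1-e^{-C_0(1+\Delta)}$ to one symbol.*

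We record two special cases. Put $H^2(P,Q)=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$.

**Corollary 1.4.** *The following laws can be sampled with expected total variation error $\varepsilon$ in time polynomial in the input length and $1/\varepsilon$.*

*(i) The posterior of an inhomogeneous block model with $q$ communities, in which the edge $ij$ appears with a known rational probability $Q_{ij}(X_i,X_j)$. We require that each of the functions $Q_{ij}$ and $1-Q_{ij}$ vary by a factor at most $\lambda$, and that*

$$\max_i\sum_{j\ne i}\max_{\xi,\xi'}H^2\big(\mathrm{Ber}(Q_{ij}(\xi)),\mathrm{Ber}(Q_{ij}(\xi'))\big)\le\rho_0,$$

*where $q,\lambda$ and $\rho_0<1$ are fixed.*

*(ii) The $\pm J$ Ising measure on the Nishimori line, on any finite subgraph of $\mathbb Z^d$, provided that $(1-2p)^2$ is below the critical probability of bond percolation on $\mathbb Z^d$. Here $d\ge2$ and the rational $p\in(0,1/2)$ are fixed, the couplings are independently $-1$ with probability $p$ and otherwise $+1$, and the inverse temperature is $\frac12\log\frac{1-p}{p}$.*

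For edge probabilities $a/n$ within communities and $b/n$ between them, with fixed $a,b>0$, part (i) applies for large $n$ when $(\sqrt a-\sqrt b)^2<1$.

Averaging over the data is essential. Suppose that products of neighboring signs on a graph of maximum degree $d\ge3$ are observed with bias $\vartheta$. For worst-case data the posterior includes the antiferromagnetic Ising model, which is hard to sample when $(d-1)\vartheta>1$ unless $\mathrm{NP}=\mathrm{RP}$ [SS14]. Here $\eta_e=\vartheta^2$, so (1.3) holds throughout the larger range $(d-1)\vartheta^2<1$.

The sharpness in Theorem 1.2 concerns the worst model with a given branching number. Particular models can remain easy beyond it. In particular, our theorems do not contain the result of [PS26], which treats strong signals without side information. We do not treat hard constraints or the case $\rho=1$.

### 1.2 Related work

Percolation bounds on information originate with Evans and Schulman [ES99]. Abbe and Boix-Adserà [AB20] proved such a bound for binary synchronization on general graphs. Polyanskiy and Wu [PW20] proved one for general alphabets and hypergraphs, and Lemma 2.1 below is their basic step. These results are statistical. On the algorithmic side, El Alaoui and Montanari [EM21] study estimation by local algorithms on amenable graphs.

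Samplers that reach sharp thresholds have recently been found for several mean-field ensembles. They include the Sherrington–Kirkpatrick model [DHMR26], $\mathbb Z_2$ synchronization [Li26], and random colorings [GZ26]; see also [BHL+26] for the antiferromagnetic Ising model. We know of no earlier sampler under the information-percolation condition for general graphs and channels.

The closest work in method is that of Wang, Yin, Yu, and Zhang [WYYZ26] on random $k$-SAT. They use incremental Glauber dynamics, control only the direction in which a new clause changes the measure, and bound a quadratic form by a cavity induction. Their induction uses Fourier orthogonality of random literal signs and the tree-like geometry of the formula. Our proof shares this outline. Lemma 2.3 replaces orthogonality for general planted channels. The main new step is Proposition 3.3, which carries entropy through the cavity comparison with a factor arbitrarily close to one. This is what preserves the percolation threshold on every graph.

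Algebraic relaxation along a sequence of warm starts is also used in [EEGP23, HMRW25] and in the cooling stage of [PS26]. In the hardness proof, the phase of an ordered block stores a bit, as in Sly's reduction [Sly10]. Long parities are split into partial sums, as in [AIK09].

### 1.3 Proof overview

Inserting an observation changes the posterior by a bounded function of at most $w$ labels. It therefore suffices to show that the stationary dynamics, started from the true labels, forgets the initial values on a small set $A$.

One would like to apply information percolation to the state at time $T$, treating it as a distant boundary condition. This fails because the dynamics has read the observations at $A$, so the required Markov property is lost. Instead, we first run for a time $s$ the *cavity dynamics*, which ignores those observations. The data-processing inequality does apply to its output. It replaces $A$ by the neighbors of $A$ through open observations.

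It remains to show that this preliminary run has little effect at time $T$. The change in the initial law is the divergence of an explicit flow, and the flow is linear in the likelihood of the ignored observations. Its average energy is therefore bounded by local relaxation quantities of the cavity model. The bound loses a large factor $C^{|A|}$, but it is multiplied by $s/T$. Taking $T=K^{|A|}s$ makes it negligible.

Iterating explores the open cluster of $A$, and the total slowdown is exponential in the size of that cluster. Under (1.3) we obtain relaxation at rate $t^{-\gamma}$, with constants independent of $n$. Thus the large constants affect the exponent $\gamma$ and leave the threshold unchanged.

### 1.4 Notation and external inputs

Write $x\sim x'$ if two configurations differ in exactly one coordinate. Let $[x,x']$ be the set of configurations that agree with both outside that coordinate. For a positive law $\mu$, continuous-time Glauber dynamics updates each site at rate one. Its semigroup is $P_t=e^{-tL}$, where $L$ is self-adjoint on $L^2(\mu)$ with spectrum in $[0,n]$. Its Dirichlet form is the following sum over unordered pairs:

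$$\mathcal E(f,g)=\langle f,Lg\rangle_\mu=\sum_{x\sim x'}c(x,x')\,(f(x)-f(x'))(g(x)-g(x')),\qquad c(x,x')=\frac{\mu(x)\mu(x')}{\mu([x,x'])}.$$

For $a\in\Sigma_A=\prod_{i\in A}\Sigma_i$, let $\mathbf 1_a$ be the indicator of $\{x_A=a\}$ and let $p(a)=\prod_{i\in A}p_i(a_i)$. For $S\subseteq E$, put $\partial S=\bigcup_{e\in S}\partial e$. Let $X(t)$ be the dynamics for $\mu_Y$ started from the true labels $X$. Given $Y$, this process is stationary. Define

$$I_t(A)=I(X_A;X(t)\mid Y),\qquad v_t(a)=\mathbb E_Y\operatorname{Var}_{\mu_Y}(P_t\mathbf 1_a).$$

By reversibility, $P_t\mathbf 1_a(z)=\mathbb P(X_A=a\mid X(t)=z,Y)$. Pinsker's inequality then gives

$$v_t(a)\le I_t(A)\qquad(a\in\Sigma_A). \tag{1.4}$$

For a signed measure $\sigma$, put $\|\sigma\|_\mu^2=\sum_x\sigma(x)^2/\mu(x)$. We discard channel outputs of probability zero, so that all likelihoods are positive by (1.2). Deleting observations preserves (1.2) and (1.3).

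Theorems 1.1, 1.2(i), and 1.3 use only standard inequalities. The corollary and the hardness proof use three further results.

**(E1)** [OP22] A channel $W$ has contraction coefficient at most $\max_{\xi,\xi'}H^2(W(\cdot\mid\xi),W(\cdot\mid\xi'))$. We also use the classical fact [ES99] that a binary symmetric channel with bias $\vartheta$, meaning error probability $(1-\vartheta)/2$, has coefficient $\vartheta^2$.

**(E2)** [Gri99, Chapter 6] In subcritical bond percolation on $\mathbb Z^d$, the size of the cluster of the origin has an exponential tail.

**(E3)** [EYY12, KY13] Let $\Xi$ be an $N\times N$ real symmetric matrix whose entries are uniformly $O(N^{-1/2})$. Suppose that its entries above the diagonal are independent and centered, with variance $1/N$. Fix $\alpha>1$ and $\epsilon>0$, and let $u$ be a deterministic unit vector. With probability $1-O(N^{-1})$,

$$\lambda_{\max}(\Xi)\le2+\epsilon,\qquad\lambda_{\max}(\Xi+\alpha uu^{\mathsf T})\ge\alpha+\alpha^{-1}-\epsilon .$$

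## 2 Entropy and channel estimates

We collect three estimates that do not involve dynamics. The first replaces observations by erasure channels, as in [PW20].

**Lemma 2.1.** *Let $F\subseteq E$, let $Y'=Y_{E\setminus F}$, and let $V$ be conditionally independent of $Y_F$ given $(X,Y')$. If $S$ is the set of open observations in $F$, then*

$$I(X_A;V\mid Y)\le\mathbb E_S\,I(X_{A\cup\partial S};V\mid Y').$$

*Proof.* By the chain rule, the left side is at most $I(X_A,Y_F;V\mid Y')$. Fix $e\in F$, and let $U$ consist of some labels and some observations in $F\setminus\{e\}$. Given $(U,Y')$, the sequence $V\to X_{\partial e}\to Y_e$ is a Markov chain with second channel $W_e$. Hence $I(Y_e;V\mid U,Y')\le\eta_eI(X_{\partial e};V\mid U,Y')$, or equivalently

$$I(U,Y_e;V\mid Y')\le(1-\eta_e)\,I(U;V\mid Y')+\eta_e\,I(U,X_{\partial e};V\mid Y').$$

Apply this inequality successively to all $e\in F$. □

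Next we show that mutual information is stable under a quadratic perturbation, with leading factor close to one. For a probability vector $\pi$ and laws $\nu_a$ on a finite set, let $I(\pi,\nu)$ be the mutual information between $a\sim\pi$ and a sample from $\nu_a$.

**Lemma 2.2.** *For $0<\delta\le1$ there is $C_\delta\ge1$, depending only on $\delta$, with the following property. If $\nu_a,\nu'_a$ are probability measures and $\mu=\sum_a\pi_a\nu_a$ is positive, then*

$$I(\pi,\nu)\le(1+\delta)\,I(\pi,\nu')+C_\delta\sum_a\pi_a\|\nu_a-\nu_a'\|_\mu^2 .$$

*Proof.* Put $\psi(r)=r\log r-r+1$, so that $0\le\psi(r)\le(r-1)^2$. We claim that

$$\psi(r)\le(1+\delta)\psi(r')+C'_\delta(r-r')^2\qquad(r,r'\ge0). \tag{2.1}$$

Choose $r_\delta\in(0,1)$ such that $(1+\delta)\psi\ge1$ on $[0,r_\delta]$. Suppose first that $r'\le r_\delta$. If $r\le2$, then $\psi(r)\le1$, and if $r>2$, then $\psi(r)\le(r-r')^2$. In both cases (2.1) holds. For $r'>r_\delta$, use the identity

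$$\psi(r)=\psi(r')+(r-r')\log r'+r'\psi(r/r').$$

Its last term is at most $(r-r')^2/r_\delta$. On $[r_\delta,\infty)$, the function $(\log r')^2$ is bounded by a constant multiple of $\psi(r')$. Young's inequality applied to the middle term now proves (2.1).

Apply (2.1) to the densities of $\nu_a$ and $\nu'_a$ with respect to $\mu$, and integrate. Writing $\mathcal R=\sum_a\pi_a\|\nu_a-\nu'_a\|_\mu^2$, we obtain

$$I(\pi,\nu)\le(1+\delta)\sum_a\pi_a\mathrm{KL}(\nu'_a\|\mu)+C'_\delta\mathcal R.$$

With $\mu'=\sum_a\pi_a\nu'_a$, the sum equals $I(\pi,\nu')+\mathrm{KL}(\mu'\|\mu)$. Finally, $\mathrm{KL}(\mu'\|\mu)\le\|\mu'-\mu\|_\mu^2\le\mathcal R$ by convexity. □

The third estimate is a Bessel inequality for a product likelihood. It is the reason that the number of observations at a vertex plays no role.

**Lemma 2.3.** *There is $C_1=C_1(q,w,\lambda)$ with the following property. Let $F\subseteq E$, and for each value $y$ of $Y_F$ put $\ell_y(x)=\prod_{e\in F}W_e(y_e\mid x_{\partial e})$. For all configurations $z_1,\dots,z_5$ and every linear functional $\Lambda$ on functions of the labels,*

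$$\sum_y\frac{\ell_y(z_1)\ell_y(z_2)}{\ell_y(z_3)\ell_y(z_4)\ell_y(z_5)}\,\Lambda(\ell_y)^2\le e^{C_1\sum_{e\in F}\eta_e}\sum_{S\subseteq F}\ \prod_{e\in S}(C_1\eta_e)\sum_{\xi\in\Sigma_{\partial S}}\Lambda(\mathbf 1_\xi)^2 .$$

*For $S=\varnothing$, the inner sum is $\Lambda(1)^2$.*

*Proof.* First consider one channel. Write $W_\xi=W_e(\cdot\mid\xi)$ and $\eta=\eta_e$, and fix a reference input $\circ$. An input chosen uniformly from $\{\xi,\circ\}$ has mutual information at most $\eta\log2$ with the output. By Pinsker's inequality, this information is at least $\frac14\sum_y(W_\xi-W_\circ)^2/(W_\xi+W_\circ)$. Thus the ratio $r_\xi=W_\xi/W_\circ\in[\lambda^{-1},\lambda]$ satisfies

$$\mathbb E_{W_\circ}r_\xi=1,\qquad\mathbb E_{W_\circ}(r_\xi-1)^2\le4(1+\lambda)\eta. \tag{2.2}$$

Give functions of the output the inner product with weight $W_{z_1}W_{z_2}/(W_{z_3}W_{z_4}W_{z_5})$, where each $z_j$ is restricted to $\partial e$. For any two inputs,

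$$\langle W_\xi,W_{\xi'}\rangle=\mathbb E_{W_\circ}\frac{r_\xi r_{\xi'}r_{z_1}r_{z_2}}{r_{z_3}r_{z_4}r_{z_5}}=1+O_\lambda(\eta).$$

Indeed, expand the integrand to first order about the point where all ratios equal one. By (2.2), the linear terms have mean zero and the remainder has mean $O_\lambda(\eta)$.

Put $u_*=W_\circ$ and $u_\xi=W_\xi-W_\circ$. The Gram matrix of these at most $q^w+1$ vectors differs from $\operatorname{diag}(1,0,\dots,0)$ by entries of size $O_\lambda(\eta)$. In the positive semidefinite order, it is therefore at most

$$\operatorname{diag}(1+C_1\eta,\ C_1\eta,\dots,C_1\eta). \tag{2.3}$$

Now expand every factor of $\ell_y$ as

$$W_e(y_e\mid x_{\partial e})=u_{e,*}(y_e)+\sum_{\xi}\mathbf 1\{x_{\partial e}=\xi\}\,u_{e,\xi}(y_e).$$

The function $y\mapsto\Lambda(\ell_y)$ becomes a linear combination of tensor products of the vectors $u$. A term that uses a vector other than $u_{e,*}$ precisely for $e\in S$ has coefficient $\Lambda(\mathbf 1_\xi)$ if its chosen inputs form a consistent assignment $\xi\in\Sigma_{\partial S}$. Otherwise its coefficient is zero. The weight in the statement is a product over $e$, so the Gram matrix of these tensor products is the tensor product of the individual Gram matrices. Tensor products preserve the order between positive semidefinite matrices, and (2.3) gives the result. □

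## 3 Comparison with the cavity dynamics

Fix a nonempty set $A$, and let $F$ be the set of observations whose scope meets $A$. The *cavity model* keeps all labels and deletes $F$. Its data are $Y'=Y_{E\setminus F}$, and its relaxation quantities are denoted by $I'_t$ and $v'_t$. Throughout this section we assume that, for some $D\ge1$ and $0<\gamma\le1/2$,

$$v'_t(b)\le D\,q^{2|B|}\,t^{-\gamma}\qquad(t>0,\ B\subseteq[n],\ b\in\Sigma_B). \tag{3.1}$$

This will be supplied by induction.

Condition on $Y'$. Let $\mu$ be the cavity posterior, with associated $L$, $P_t$, $c$, and $\mathcal E$. Under $\mu$, the labels in $A$ have their prior law and are independent of the other labels. For a value $y$ of $Y_F$, define $\ell_y$ as in Lemma 2.3 and put

$$Z_y=\mu(\ell_y),\qquad Z_{a,y}=\mu(\mathbf 1_a\ell_y)\quad(a\in\Sigma_A),\qquad\mu^y=\ell_y\mu/Z_y .$$

Thus $Z_y$ and $Z_{a,y}$ are the conditional probabilities of $\{Y_F=y\}$ and $\{X_A=a,Y_F=y\}$, and $\mu^y$ is the full posterior. Its dynamics has $P^y_t$, $c^y$, and $\mathcal E^y$. We abbreviate $\|\cdot\|_{\mu^y}$ to $\|\cdot\|_y$.

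Fix $s>0$, put $G=\int_0^sP_t\,dt$, and define a nonnegative quadratic form by

$$\mathcal Q_y(k)=\sum_x\mu(x)\frac{(P_sk(x)-\mu(k))^2}{\ell_y(x)}+\frac1s\sum_{x\sim x'}c(x,x')\frac{\mu(\ell_y\mid[x,x'])}{\ell_y(x)\ell_y(x')}\,(Gk(x)-Gk(x'))^2 . \tag{3.2}$$

The first term measures what the cavity dynamics leaves unrelaxed. The second is the energy of its flow, measured with the conductances of the full posterior.

**Lemma 3.1.** *For every function $k$ and every $T>0$,*

$$\big\|\big((k-P_sk)\mu\big)P^y_T\big\|_y^2\le\frac sT\,Z_y\,\mathcal Q_y(k). \tag{3.3}$$

*If $\mu(k)=0$, then also*

$$\big\|(k\mu)P^y_s\big\|_y^2\le2Z_y\,\mathcal Q_y(k). \tag{3.4}$$

*Proof.* The definition of the conductances gives

$$\frac{c(x,x')}{c^y(x,x')}=\frac{Z_y\,\mu(\ell_y\mid[x,x'])}{\ell_y(x)\ell_y(x')}. \tag{3.5}$$

Let $f$ have norm one in $L^2(\mu^y)$. Since $k-P_sk=LGk$, the signed measure in (3.3) integrates $f$ to $\mathcal E(Gk,P^y_Tf)$. By Cauchy–Schwarz,

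$$\mathcal E(Gk,P^y_Tf)^2\le\mathcal E^y(P^y_Tf,P^y_Tf)\sum_{x\sim x'}\frac{c(x,x')^2}{c^y(x,x')}(Gk(x)-Gk(x'))^2 .$$

The first factor is at most $\sup_{u\ge0}ue^{-2Tu}\le1/T$. By (3.5), the sum is $sZ_y$ times the second term of (3.2). Taking the supremum over $f$ proves (3.3), even with only that second term on the right.

For (3.4), write $k=P_sk+(k-P_sk)$. The quantity $\|(P_sk)\mu\|_y^2$ equals $Z_y$ times the first term of (3.2), and $P^y_s$ contracts $\|\cdot\|_y$. Combine this with the preceding bound at $T=s$. □

Call a weight $r(a,y)$ *admissible* if it has the form $\mathbb E[\ell_y(z)/\ell_y(z')]$ for a random pair of configurations $(z,z')$. The law of the pair may depend on $a$ and $Y'$, but not on $y$. The constant weight one is admissible.

**Lemma 3.2.** *There is $C_3=\exp\{C(q,w,\lambda)(1+\Delta)\}$ such that, under (3.1), every admissible weight satisfies*

$$\mathbb E_{Y'}\sum_{a\in\Sigma_A}\frac1{p(a)}\sum_yr(a,y)\,\mathcal Q_y(\mathbf 1_a\ell_y)\le C_3^{|A|}D\,s^{-\gamma}.$$

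*Proof.* Fix $Y'$ and $a$. Expand the expectations defining $r(a,y)$ and $\mu(\ell_y\mid[x,x'])$. Then $r(a,y)\mathcal Q_y(\mathbf 1_a\ell_y)$ is a nonnegative combination, with coefficients independent of $y$, of summands of the form in Lemma 2.3. The linear functionals are

$$\varphi\mapsto P_s(\mathbf 1_a\varphi)(x)-\mu(\mathbf 1_a\varphi),\qquad\varphi\mapsto G(\mathbf 1_a\varphi)(x)-G(\mathbf 1_a\varphi)(x').$$

Apply that lemma to each summand, and use $\sum_{e\in F}\eta_e\le\Delta|A|$. This gives

$$\sum_yr(a,y)\mathcal Q_y(\mathbf 1_a\ell_y)\le e^{C_1\Delta|A|}\sum_{S\subseteq F}\prod_{e\in S}(C_1\eta_e)\sum_{\xi\in\Sigma_{\partial S}}\mathcal V(\mathbf 1_a\mathbf 1_\xi), \tag{3.6}$$

where $\mathcal V(h)=\operatorname{Var}_\mu(P_sh)+s^{-1}\mathcal E(Gh,Gh)$. For $u>0$ we have $(1-e^{-su})^2/u\le2\int_0^se^{-2tu}dt$. The spectral theorem and the monotonicity of $\operatorname{Var}_\mu(P_th)$ therefore yield

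$$\mathcal V(h)\le\frac3s\int_0^s\operatorname{Var}_\mu(P_th)\,dt. \tag{3.7}$$

The product $\mathbf 1_a\mathbf 1_\xi$ is either zero or $\mathbf 1_a\mathbf 1_b$, where $b$ is the restriction of $\xi$ to $\partial S\setminus A$. The cavity dynamics evolves the sites of $A$ independently of each other and of the remaining sites. Hence

$$\zeta_t:=\sum_a\frac{\|P_t\mathbf 1_a\|^2_{L^2(\mu)}}{p(a)}=\prod_{i\in A}\big(1+(|\Sigma_i|-1)e^{-2t}\big),$$

and

$$\sum_a\frac{\operatorname{Var}_\mu(P_t(\mathbf 1_a\mathbf 1_b))}{p(a)}=\zeta_t\operatorname{Var}_\mu(P_t\mathbf 1_b)+(\zeta_t-1)\mu(\mathbf 1_b)^2\le q^{|A|}\big(\operatorname{Var}_\mu(P_t\mathbf 1_b)+e^{-2t}\big).$$

By (3.1), the expectation of the right side over $Y'$ is at most $2Dq^{|A|+2w|S|}t^{-\gamma}$. Since $\gamma\le1/2$, (3.7) now gives

$$\mathbb E_{Y'}\sum_a\frac{\mathcal V(\mathbf 1_a\mathbf 1_\xi)}{p(a)}\le12Dq^{|A|+2w|S|}s^{-\gamma}.$$

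There are at most $q^{w|S|}$ choices of $\xi$, and

$$\sum_{S\subseteq F}\prod_{e\in S}(C_1q^{3w}\eta_e)\le e^{C_1q^{3w}\Delta|A|}.$$

Substituting these bounds into (3.6) proves the lemma. □

We can now transfer relaxation from the cavity model to the full model. Put $C_2=4C_3$.

**Proposition 3.3.** *Assume (3.1), and let $S$ be the set of open observations in $F$. For all $s,T>0$ and $0<\delta\le1$,*

$$I_T(A)\le(1+\delta)\Big(|A|e^{-s}\log q+\mathbb E_S\,I'_s(\partial S\setminus A)\Big)+C_\delta C_2^{|A|}\,\frac sT\,Ds^{-\gamma}. \tag{3.8}$$

*Moreover, for every $b\in\Sigma_A$,*

$$v_s(b)\le p(b)\,C_2^{|A|}Ds^{-\gamma}. \tag{3.9}$$

*Proof.* Let $V$ be obtained by running the cavity dynamics for time $s$ from the true labels. Given $Y'$, $Y_F=y$, and $X_A=a$, the law of $X$ is $h\mu$, where $h=\mathbf 1_a\ell_y/Z_{a,y}$. By reversibility, the law of $V$ is $(P_sh)\mu$. Put

$$\pi_a=Z_{a,y}/Z_y,\qquad\nu_a=(h\mu)P^y_T,\qquad\nu'_a=((P_sh)\mu)P^y_T .$$

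Then $\sum_a\pi_a\nu_a=\mu^y$, and the average of $I(\pi,\nu)$ over the data is $I_T(A)$. By data processing, the average of $I(\pi,\nu')$ is at most $I(X_A;V\mid Y)$. Lemma 2.2 and (3.3) give

$$I_T(A)\le(1+\delta)\,I(X_A;V\mid Y)+C_\delta\,\frac sT\,\mathbb E_{Y'}\sum_{a,y}\frac{Z_y}{Z_{a,y}}\,\mathcal Q_y(\mathbf 1_a\ell_y). \tag{3.10}$$

By Jensen's inequality,

$$\frac{Z_y}{Z_{a,y}}=\frac{\mu(\ell_y)}{p(a)\,\mu(\ell_y\mid x_A=a)}\le\frac{\mu(\ell_y)\,\mu(1/\ell_y\mid x_A=a)}{p(a)}.$$

The last numerator is admissible, so Lemma 3.2 bounds the error term in (3.10).

The variable $V$ is conditionally independent of $Y_F$ given $(X,Y')$. Lemma 2.1 therefore gives

$$I(X_A;V\mid Y)\le\mathbb E_S\,I'_s(A\cup\partial S).$$

The sites of $A$ are isolated in the cavity model. Each has been resampled from its prior by time $s$, except with probability $e^{-s}$. Thus

$$I'_s(A\cup\partial S)\le|A|e^{-s}\log q+I'_s(\partial S\setminus A).$$

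This proves (3.8).

For (3.9), put $k=(\mathbf 1_b-\pi_b)\ell_y$. Then $\mu(k)=0$ and $k\mu=Z_y(\mathbf 1_b-\pi_b)\mu^y$. By reversibility and (3.4),

$$Z_y\operatorname{Var}_{\mu^y}(P^y_s\mathbf 1_b)\le2\mathcal Q_y(k).$$

Write $k=\sum_a(\mathbf 1\{a=b\}-\pi_b)\,\mathbf 1_a\ell_y$. Since $\sum_ap(a)(\mathbf 1\{a=b\}-\pi_b)^2\le p(b)+\pi_b$, Cauchy–Schwarz yields

$$\mathcal Q_y(k)\le(p(b)+\pi_b)\sum_a\frac{\mathcal Q_y(\mathbf 1_a\ell_y)}{p(a)}.$$

Finally, $\pi_b\le p(b)\,\mu(\ell_y\mid x_A=b)\,\mu(1/\ell_y)$, which is $p(b)$ times an admissible weight. Sum over $y$, average over $Y'$, and apply Lemma 3.2 twice. □

## 4 Relaxation in two regimes

Each estimate in Proposition 3.3 closes an induction on the number of observations. The first uses subcriticality, and the second uses the factor $p(b)$.

### 4.1 Subcritical information percolation

Put $\Phi(A)=\mathbb E\,e^{\theta|\mathcal C(A)|}$, so that $\Phi\ge1$. Expose the clusters of the vertices of $A$ one at a time. Each new cluster uses only unexposed observations, so (1.3) implies

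$$\Phi(A)\le2^{|A|}. \tag{4.1}$$

**Proposition 4.1.** *There are $D\ge1$ and $0<\gamma\le1/2$, depending only on $q,w,\lambda,\Delta,\theta$, such that every $(q,w,\lambda,\Delta)$-model satisfying (1.3) has*

$$I_t(A)\le D\,\Phi(A)\,t^{-\gamma}\qquad(t>0,\ A\subseteq[n]).$$

*Proof.* Condition (1.3) forces $\theta\le\log2$. Choose

$$\delta=\frac\theta6,\qquad D=\frac{\log q}\delta,\qquad K=\frac{C_\delta C_2}\delta,\qquad\gamma=\min\Big\{\frac12,\frac\theta{2\log K}\Big\}.$$

We use induction on the number of observations. The assertion is trivial for $A=\varnothing$. If no observation meets $A$, then

$$I_t(A)\le|A|e^{-t}\log q\le D\delta|A|t^{-\gamma}\le De^{\theta|A|}t^{-\gamma},$$

as required. This case includes the base of the induction.

Otherwise the cavity model has fewer observations. The induction hypothesis, together with (1.4) and (4.1), gives (3.1). Write $\Phi'$ for the function $\Phi$ of the cavity model. The cluster $\mathcal C(A)$ is the disjoint union of $A$ and the cavity cluster of $\partial S\setminus A$. Consequently,

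$$\overline\Phi:=\mathbb E_S\,\Phi'(\partial S\setminus A)=e^{-\theta|A|}\Phi(A),\qquad\overline\Phi\ge1 .$$

Apply (3.8) with $T=t$ and $s=K^{-|A|}t$. Since $C_\delta(C_2/K)^{|A|}\le\delta$, we obtain

$$I_t(A)\le Ds^{-\gamma}\big[(1+\delta)(\delta|A|+\overline\Phi)+\delta\big]\le Ds^{-\gamma}e^{3\delta|A|}\,\overline\Phi .$$

Now $e^{3\delta|A|}=e^{\theta|A|/2}$ and $s^{-\gamma}=K^{\gamma|A|}t^{-\gamma}\le e^{\theta|A|/2}t^{-\gamma}$. The right side is therefore at most $D\Phi(A)t^{-\gamma}$. □

### 4.2 Concentrated priors

**Proposition 4.2.** *Suppose that each prior in a $(q,w,\lambda,\Delta)$-model gives mass at least $1-1/C_2$ to one distinguished symbol. Then*

$$v_t(b)\le q^{2|B|}t^{-1/2}\qquad(t>0,\ B\subseteq[n],\ b\in\Sigma_B).$$

*Proof.* Call an assignment *exceptional* if none of its coordinates is the distinguished symbol. We prove, by induction on the number of observations, that

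$$v_t(b)\le t^{-1/2}\qquad\text{for every exceptional }b. \tag{4.2}$$

This implies the proposition. Indeed, replace the indicator of each distinguished symbol by one minus the indicators of the other symbols. An arbitrary $\mathbf 1_b$ with $b\in\Sigma_B$ becomes a signed sum of at most $q^{|B|}$ functions, each of which is constant or an exceptional indicator. Minkowski's inequality then gives the stated bound.

Let $b\in\Sigma_A$ be exceptional, with $A\ne\varnothing$. If no observation meets $A$, then $v_t(b)\le e^{-2t}\le t^{-1/2}$. Otherwise the induction hypothesis and the preceding expansion give (3.1) with $D=1$ and $\gamma=1/2$. Since $p(b)\le C_2^{-|A|}$, the bound (3.9) proves (4.2). □

## 5 The sampler and its applications

We now convert local relaxation into a bound on the full output law.

*Proof of Theorems 1.1 and 1.3.* In Theorem 1.3, choose $C_0$ so that $e^{C_0(1+\Delta)}\ge C_2$. Let $\mu_k$ be the posterior given the first $k$ observations. The model with only these observations inherits the hypotheses. In either theorem, Section 4 gives

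$$v_t(b)\le Dq^{2|B|}t^{-\gamma}\qquad(b\in\Sigma_B) \tag{5.1}$$

for every such model, with common constants.

Let $e$ be the $k$th observation. The density

$$h(x)=\frac{\mu_{k-1}(x)}{\mu_k(x)}=\frac{\mu_{k-1}(W_e(Y_e\mid\cdot))}{W_e(Y_e\mid x_{\partial e})}$$

depends only on $x_{\partial e}$ and lies in $[0,\lambda]$. One random-scan update for $\mu_k$ is the kernel $\mathsf K=\mathrm{Id}-L/n$. Since $0\le(1-u/n)^{nT}\le e^{-Tu}$ for $0\le u\le n$,

$$\mathrm{TV}(\mu_{k-1}\mathsf K^{nT},\mu_k)\le\sqrt{\operatorname{Var}_{\mu_k}(P_Th)}\le\lambda\sum_{\xi\in\Sigma_{\partial e}}\sqrt{\operatorname{Var}_{\mu_k}(P_T\mathbf 1_\xi)} .$$

By (5.1), the expectation of the right side is at most $\lambda q^{2w}\sqrt D\,T^{-\gamma/2}$. Markov kernels contract total variation, so the errors of the $m$ stages add. This proves the displayed bound in Theorem 1.1. Taking $T=\lceil(2Cm/\varepsilon)^{2/\gamma}\rceil$ leaves an error budget of $\varepsilon/2$ for the implementation in Appendix A.

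The likelihood of the data is the product over $k$ of the means $\mu_{k-1}(W_e(Y_e\mid\cdot))$. Run the sampler for each prefix with expected error $\varepsilon_1^2$. By Markov's inequality, all the conditional errors are at most $\varepsilon_1$, except with probability $m\varepsilon_1$. Each integrand varies by a factor at most $\lambda$, so on this event the relative bias of each mean is at most $\lambda\varepsilon_1$. Take $\varepsilon_1=\varepsilon/(8\lambda m)$. By Hoeffding's inequality, polynomially many independent samples then estimate every mean with relative error at most $\varepsilon/(4m)$, with total failure probability at most $\varepsilon$. The product of the estimates has the required accuracy. □

*Proof of Theorem 1.2(i).* Scopes have size at least two, so (1.2) holds with $\Delta=1$. The cluster of a vertex is dominated by a multitype branching process. In this process, an individual of type $i$ has the other $|\partial e|-1$ vertices of each scope containing $i$ as children, independently with probability $\eta_e$. Let $N_i$ be its total number of children. For $z\ge1$, the ratio $(z^j-1)/j$ is nondecreasing in $j$, and hence

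$$\mathbb E z^{N_i}\le\exp\Big\{\sum_{e:\,i\in\partial e}\eta_e\big(z^{|\partial e|-1}-1\big)\Big\}\le g(z):=\exp\Big\{\rho_0\,\frac{z^{w-1}-1}{w-1}\Big\}.$$

Since $g(1)=1$ and $g'(1)=\rho_0<1$, there are $z\in(1,2]$ and $\theta>0$ with $e^\theta g(z)\le z$. Induction on the number of generations bounds the exponential moment of the total progeny, at parameter $\theta$, by $z$. Thus (1.3) holds. □

*Proof of Corollary 1.4.* In part (i), regard every vertex pair as an observation. By (E1), $\rho\le\rho_0$, so Theorem 1.2(i) applies.

In part (ii), let $J_{ij}$ be the given couplings. Draw independent uniform signs $X_i$ and put $Y_{ij}=J_{ij}X_iX_j$. These are observations of $X_iX_j$ through binary symmetric channels, with $\eta_e\le(1-2p)^2$. By (E2), condition (1.3) holds for a sufficiently small $\theta$ that does not depend on the subgraph. If $x$ has law $\mu_Y$, then $(x_iX_i)_i$ has the Ising law with couplings $J$ at the stated temperature. Apply Theorem 1.1. □

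## 6 Hardness above the threshold

Just above branching number one, a block of weakly coupled signs becomes ordered. Its observations reveal a direction correlated with the labels, but not the global sign. We use these global signs as the wires of a linear circuit. Arbitrarily weak additional observations suffice to enforce the gates.

*Proof of Theorem 1.2(ii).* Choose rationals $\alpha>1$ and $0<\beta<1/2$ with $\alpha^2+3\beta^2\le\rho_1$. Let $(R,Rs+\xi)$ be an LPN instance with $M=C_4k$ samples, where the integer $C_4$ is sufficiently large in terms of $\alpha$ and $\tau$. With probability $1-o(1)$, the matrix $R$ has no zero row, and $Rs'$ has weight at least $M/4$ for every $s'\ne0$. Fix such an $R$.

*The circuit.* Make a chain of $M$ copies of each secret coordinate, joined by equality constraints. Compute each coordinate of $Rs$ by partial sums, using its own copies. In multiplicative notation, this gives $O(k^2)$ sign variables and $O(k^2)$ constraints. Each constraint says that a product of two or three variables equals one, and each variable belongs to at most three constraints. The solutions $\chi(s')$ are in bijection with $s'\in\mathbb F_2^k$. There are distinct output variables $o(1),\dots,o(M)$ with $\chi(s')_{o(i)}=(-1)^{(Rs')_i}$.

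*The model.* Put $N=k^4$. All observations below pass through binary symmetric channels.

- Each variable $j$ has a block $B_j$ of $N$ vertices with uniform signs as labels. For every pair $u,u'\in B_j$, observe $X_uX_{u'}$ with bias $\alpha/\sqrt N$.
- Each constraint on variables $j_1,\dots,j_r$ has $N$ gate vertices. The label $z$ of a gate vertex is uniform among the vectors in $\{\pm1\}^r$ whose product is one. For every $l\le r$ and $u\in B_{j_l}$, observe $z_lX_u$ with bias $\beta/\sqrt N$.
- For each $i\le M$, choose $u_i$ uniformly in $B_{o(i)}$. Provide a hint $H_i$ that equals $X_{u_i}$ with probability $1-\tau$ and $-X_{u_i}$ otherwise.

Conditional on the hints and their locations, this is a model with $q=4$ and $w=2$. For large $k$ it has $\lambda=2$. Its branching number is at most $\alpha^2+3\beta^2\le\rho_1$.

*The simulation.* Generate uniform labels $X^0$ and generate all pairwise observations $Y$ from them. Set

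$$H_i=X^0_{u_i}(-1)^{(Rs+\xi)_i}.$$

This uses only the LPN instance. For the analysis, define $X$ from $X^0$ by multiplying block $B_j$ by $\chi(s)_j$ and each gate coordinate $z_l$ by $\chi(s)_{j_l}$. Since $\chi(s)$ satisfies the constraints, this map preserves the uniform law and every observed product. Moreover, $H_i=X_{u_i}(-1)^{\xi_i}$. Thus $(X,Y,H)$ has exactly the law described above.

*The phases.* For each block, form the symmetric matrix of its internal observations, with zero diagonal. Compute a nonzero rational vector whose Rayleigh quotient is within one of the largest eigenvalue, and let $\phi_j$ be its normalization. Define

$$\Theta_j(x)=\operatorname{sgn}\langle\phi_j,x_{B_j}\rangle .$$

Conditional on the labels, the matrix divided by $\sqrt N$ equals $\alpha uu^{\mathsf T}+\Xi$, up to an error of norm $o(1)$. Here $u=X_{B_j}/\sqrt N$ and $\Xi$ is as in (E3). Evaluating the quadratic form at $\phi_j$ gives

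$$\alpha\langle\phi_j,u\rangle^2+2\ge\alpha+\alpha^{-1}-o(1).$$

Put $c_0=(1-\alpha^{-1})/2$. A union bound over the $O(k^2)$ blocks shows that, with probability $1-o(1)$,

$$|\langle\phi_j,X_{B_j}\rangle|\ge c_0\sqrt N\qquad\text{for every }j. \tag{6.1}$$

We claim that the data determine $\Theta(X)$ with probability $1-o(1)$, by a rule that need not be efficient. Condition on the block labels and internal observations, and assume (6.1). For a gate vertex $g$ of a given constraint, put

$$\Gamma_g=\prod_{l=1}^r\ \sum_{u\in B_{j_l}}Y_{gu}\,\phi_{j_l}(u).$$

These variables are independent over $g$, and their second moments are at most $(1+\beta^2)^3$. Because $\prod_lz_l=1$, their mean is

$$\prod_{l=1}^r\frac{\beta\,\langle\phi_{j_l},X_{B_{j_l}}\rangle}{\sqrt N}.$$

By Chebyshev's inequality, the sign of $\sum_g\Gamma_g$ equals $\prod_l\Theta_{j_l}(X)$, except with probability $O(1/N)$. Taking a union bound over the constraints, we see that the data determine the set of candidates $\{\Theta(X)\chi(s'):s'\in\mathbb F_2^k\}$, with products taken coordinatewise.

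The hints select the right candidate. Let $U_i$ be $H_i\sqrt N\phi_{o(i)}(u_i)$, clipped to $[-2/c_0,2/c_0]$. Before clipping, $U_i\Theta_{o(i)}(X)$ has second moment one and mean at least $(1-2\tau)c_0$. Clipping changes the mean by at most $(1-2\tau)c_0/2$, since the independent hint error contributes the factor $1-2\tau$. Thus the variables $U_i\Theta_{o(i)}(X)$ are independent and bounded, with means bounded below by a positive constant.

Give a candidate $\Theta'$ the score $\sum_iU_i\Theta'_{o(i)}$. Every wrong candidate differs from $\Theta(X)$ on at least $M/4$ outputs. By Hoeffding's inequality, it scores at least as well as $\Theta(X)$ with probability at most $e^{-c_1M}$, where $c_1>0$ depends only on $\alpha$ and $\tau$. A union bound over the $2^k$ candidates proves the claim when $C_4$ is large.

*Recovery of the secret.* Let $\widehat\Theta$ be the function of the data supplied by the claim. The expected posterior mass of $\{x:\Theta(x)\ne\widehat\Theta\}$ is $o(1)$. The output $X'$ of the assumed sampler therefore satisfies $\Theta(X')=\widehat\Theta=\Theta(X)$ with probability at least $1/2-o(1)$. On this event and (6.1),

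$$\Theta_j(X')\,\Theta_j(X^0)=\chi(s)_j\qquad\text{for every }j.$$

The reduction can compute the left side in polynomial time, and so it recovers $s$. □

## A Finite-precision implementation

A heat-bath update chooses among at most $q$ symbols. Their weights are products of at most $m+1$ rational numbers from the input, so they have polynomial bit length and can be computed exactly. A rational law on $J$ outcomes can be sampled with total variation error $\epsilon'$ by comparing a dyadic uniform variable of $\lceil\log_2(J/\epsilon')\rceil+1$ bits with the cumulative probabilities.

The sampler makes $n+2mnT$ random choices: the initial labels, and a site and a symbol for each update. Allow each choice an error of $\varepsilon/[2(n+2mnT)]$, and couple the ideal and implemented runs until they first disagree. The output law changes by at most $\varepsilon/2$. The number of operations is fixed in advance, so the polynomial bounds on bit cost and random bits hold on every input. The same construction implements the random choices in Section 6 with total error $o(1)$.
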